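# When a neural network can imitate a change-point: the power envelope of stability tests for autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a change in a neural network based autoregression can be distinguished from a single stationary autoregression of the same kind. For standard normal errors, networks of arbitrary width with $p$ lags, and $n$ observations, we determine the best average power of a level $\alpha$ test. Its limit is $1$ for $p$ below $(\log n)/C$, where $C$ is the Chernoff information rate of the two regimes. It is $\min(1,\mathrm e\alpha)$ between this threshold and $\sqrt n$, and it is $\alpha$ beyond $\sqrt n$. In the first range one test works for all pairs of regimes, and its size tends to zero without any assumption on smoothness, mixing or stationarity. For fixed $p$, already $2p+3$ neurons rule out consistent detection of mean changes larger than $\sqrt{8(\log n)/p}$, although smaller ones can be detected.

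**Keywords:** Change-point, neural network, autoregressive process, power envelope, Chernoff information

**AMS Subject Classification 2020:** 62M10, 62M45, 62G10, 60J05

## 1 Introduction

To say that a time series has changed is to say that no admissible stationary model explains it. A more flexible model class therefore makes a change harder to establish. We quantify this effect for feedforward neural networks.

A network of order $p$ and width $H$ is a function

$$f(\mathbf x)=\nu_0+\sum_{h=1}^H\nu_h\,\psi(\langle\mathbf a_h,\mathbf x\rangle+b_h),\qquad \mathbf x\in\mathbb R^p,\tag{1.1}$$

with arbitrary real parameters. The associated autoregression is

$$X_t=f(\mathbb X_{t-1})+\varepsilon_t,\qquad \mathbb X_{t-1}=(X_{t-1},\dots,X_{t-p}).\tag{1.2}$$

Kirch and Tadjuidje Kamgaing [7, 8] test this model against a change and give conditions for asymptotic power one. They motivate it by universal approximation and by the CHARME models of Stockis et al. [13], in which a hidden Markov chain switches between several networks. These two motivations pull against each other. A sufficiently rich network might recognize the current regime from its lagged inputs and do the switching itself, so that the apparent change belongs to the null hypothesis. We ask when this happens and how much power then remains.

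Later work has enlarged the class of detectable alternatives. Mohr and Neumeyer [9] obtain a consistent nonparametric test for a fixed number of regressors, a smooth regression function and geometric mixing. Bastian et al. [2] monitor neural network regressions whose regressors remain stationary through the change. Gupta and Seo [6] study optimal break tests for linear models of growing dimension. On the negative side, Carrasco [3] studies the confusion between breaks, threshold effects and Markov switching. Vogelsang [15] shows that particular tests in dynamic linear models lose power against large shifts, and Müller [10] proves an impossibility theorem for the related problem of separating I(0) from I(1) processes. To our knowledge, no detection boundary or power envelope was known for the null hypothesis (1.2).

Section 2 gives the power envelope for a fixed change and a growing number of lags. Section 3 treats a fixed architecture and a growing change. The proofs are collected in Section 4.

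## 2 The power envelope

The first two assumptions are in force throughout.

**C. 1.** The function $\psi$ is Lipschitz continuous with $\psi(-\infty)=0$ and $\psi(\infty)=1$.

This covers the activation functions of [7]. In particular, every network is bounded.

**C. 2.** The errors $\varepsilon_t$ are independent and standard normal.

For bounded measurable $f$, equation (1.2) then has a unique stationary law $\mathbb P_f$, and it is uniformly ergodic. Our upper bounds on the power hold a fortiori if the null hypothesis contains further error laws. The tests we construct do use that the error law, including its variance, is known.

Given two networks $f_0,f_1$, let $\mathbb P_{i,k}$ be the law of the process that is stationary with regression function $f_i$ up to time $k$ and follows (1.2) with $f_{1-i}$ afterwards. We observe $X_1,\dots,X_n$.

**Definition 2.1.** *(Power envelope) The average power of a possibly randomized test $\tau$ is*

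$$\bar\beta(\tau)=\frac1{2(n-1)}\sum_{i=0}^1\sum_{k=1}^{n-1}\mathbb E_{i,k}\tau .$$

*The envelope $\beta_n(\alpha,p,H)$, $0<\alpha<1$, is the supremum of $\bar\beta(\tau)$ over all tests with $\mathbb E_f\tau\le\alpha$ for every network $f$ of order $p$ and width at most $H$. For $H=\infty$ all finite widths are admitted.*

The tests may thus depend on $f_0$ and $f_1$, but the time and the direction of the change are unknown.

**C. 3.** The networks $f_0\ne f_1$ have order $q$ and do not depend on $n$, and $p=p_n\ge q$.

Let $\pi_{i,p}$ be the density of $p$ consecutive observations under $\mathbb P_{f_i}$. We define their overlap and the Chernoff information rate by

$$\omega_p=\int\min(\pi_{0,p},\pi_{1,p}),\qquad C=-\lim_{p\to\infty}\frac{\log\omega_p}{p}.\tag{2.1}$$

By Lemma 4.2 the limit exists and $0<C<\infty$. For $f_0\equiv0$ and $f_1\equiv d$ we have $\omega_p=2\Phi(-|d|\sqrt p/2)$ and $C=d^2/8$.

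**Theorem 2.1.** *Assume C.1–C.3. As $n\to\infty$:*

*a) If $\limsup Cp/\log n<1$, then $\beta_n(\alpha,p,\infty)\to1$.*

*b) If $\liminf Cp/\log n>1$ and $p/\sqrt n\to0$, then $\beta_n(\alpha,p,\infty)\to\min(1,\mathrm e\alpha)$, where $\mathrm e=2.718\ldots$*

*c) If $p/\sqrt n\to\infty$, then $\beta_n(\alpha,p,\infty)\to\alpha$.*

At the five percent level the best power thus falls from $1$ to about $0.136$ and then to $0.05$. This does not contradict [7, 8, 9], where the null distribution is fixed as $n\to\infty$. The networks behind b) and c) depend on $n$. They are uniformly bounded, but we do not bound their width or their weights.

In range b) a network can read the regime from its input without error throughout the sample. It cannot keep time without being noticed, so its sojourns are memoryless. A stationary memoryless process shows exactly one switch with asymptotic probability at most $1/\mathrm e$, which explains the constant.

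In range c) the network can also store a clock in an invisible perturbation of the data. This construction combines several known ideas: the square root law of covert communication [1], keyed perturbations as in the watermarking of language models [4], correction by feedback [11], and the choice of reference points by window extrema [12].

In range a) the regimes need not be known, and the null hypothesis can be enlarged considerably.

**Theorem 2.2.** *Let $p\le\log^2n$. There are tests $\tau_n$, depending only on $n,p$ and $\psi$, with the following properties.*

*a) Under (1.2), $\mathbb E\tau_n\to0$ uniformly over all measurable $f:\mathbb R^p\to\mathbb R$ and all laws of $\mathbb X_0$.*

*b) If C.3 holds and $\limsup Cp/\log n<1$, then $\mathbb E_{i,k}\tau_n\to1$ uniformly in $i$ and in $k$ with $\min(k,n-k)\ge3n/\log n$.*

The test searches a grid of networks, and we make no claim of computational efficiency.

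## 3 Large mean changes for a fixed architecture

The first transition does not require wide networks or many lags. It already occurs in the classical mean change model, for which we replace C.3 by the following assumption.

**A. 1.** The order $p\ge1$ is fixed, $f_0\equiv0$ and $f_1\equiv d_n\ge1$.

**Theorem 3.1.** *Assume C.1, C.2 and A.1.*

*a) If $\limsup pd_n^2/\log n<8$, then the tests of Theorem 2.2 satisfy $\bar\beta(\tau_n)\to1$. Hence $\beta_n(\alpha,p,H)\to1$ for every $H\le\infty$.*

*b) Let $\liminf pd_n^2/\log n>8$, $\alpha<1/\mathrm e$ and $H\ge2K(p+1)+1$ for an integer $K\ge1$. Then*

$$\mathrm e\alpha\le\liminf_{n\to\infty}\beta_n(\alpha,p,H)\le\limsup_{n\to\infty}\beta_n(\alpha,p,H)\le1-\mathrm e^{-1/K}(1-\mathrm e\alpha)<1 .$$

The upper bound is at most $\mathrm e\alpha+1/K$. With one lag and five neurons, no five percent test has limiting average power above $0.69$ against a shift of size $3\sqrt{\log n}$, while a shift of size $1$ is detected with probability tending to one. In contrast to [15], the loss of power affects every test. The networks in the proof have weights that grow with $n$, so they leave any fixed compact parameter set of the kind assumed in [7].

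## 4 Proofs

We write $\varphi$ for the standard normal density, $\|\cdot\|$ for the total variation distance and $Q_f$ for the transition kernel of $\mathbb X_t$ under (1.2). The positive constants $c,D$ may change from line to line. Four lemmas prepare the proofs of the theorems.

**Lemma 4.1.** *Let $f,\tilde f:\mathbb R^r\to[-M,M]$ be measurable. There are $D$ and $\rho<1$, depending only on $M$ and $r$, such that:*

*a) For any $\mathbb X_0$, the law of $(X_j,X_{j+1},\dots)$ is within $D\rho^j$ of the stationary one.*

*b) The laws of $n$ consecutive observations under $\mathbb P_f$ and $\mathbb P_{\tilde f}$ differ by at most $(n+D)\,\mathbb E_f|f-\tilde f|(\mathbb X_0)$.*

**Proof.** Given the past, the next $r$ observations have density at least

$$\underline m(\mathbf y)=\prod_{j=1}^r\varphi(|y_j|+M).$$

This is Doeblin's condition, which gives a).

Let $\Delta$ be the expectation in b), and let $\pi,\tilde\pi$ be the invariant laws. Since $\|N(u,1)-N(v,1)\|\le|u-v|$, we have $\|\pi-\pi Q_{\tilde f}\|\le\Delta$. Doeblin's contraction yields $\|\pi-\tilde\pi\|\le\sum_{j\ge0}\|(\pi-\pi Q_{\tilde f})Q_{\tilde f}^j\|\le D\Delta$. In a step by step coupling, each further observation adds at most $\Delta$. ■

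**Lemma 4.2.** *Under C.3 the limit in (2.1) exists and lies in $(0,\infty)$. There are $c,\delta>0$ such that for all $p\ge q$*

$$\int_{\{|f_0-f_1|\ge\delta\}}\min(\pi_{0,p},\pi_{1,p})\ge c\,\omega_p.\tag{4.1}$$

**Proof.** Let $|f_i|\le M$. In both regimes, every conditional density of $q$ consecutive observations given earlier ones lies between $\underline m(\mathbf y)$ and $\overline m(\mathbf y)=\prod_{j\le q}\varphi(y_j)\mathrm e^{M|y_j|}$. The left side of (4.1) is therefore at least $\omega_{p-q}\int_{\{|f_0-f_1|\ge\delta\}}\underline m$, where $\omega_0=1$. Since $\omega_{p-q}\ge\omega_p$, this proves (4.1).

Let $a_p(\mathbf x)$ be the overlap of the two laws of the next $p$ observations from a common state $\mathbf x\in\mathbb R^q$, and let $a_p=\inf_{\mathbf x}a_p(\mathbf x)$. Then $a_1>0$ and $a_{p+p'}\ge a_pa_{p'}$, so $-p^{-1}\log a_p$ has a finite limit. From any state, the Hellinger affinity over $q+1$ steps is at most

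$$1-\int\underline m\,\big(1-\mathrm e^{-(f_0-f_1)^2/8}\big)<1 .$$

Overlap is bounded by affinity, so the limit is positive. Finally,

$$\omega_qa_{p-q}\le\omega_p\le\int\overline m(\mathbf y)a_{p-q}(\mathbf y)\,d\mathbf y,\qquad a_p\ge\int\underline m(\mathbf y)a_{p-q}(\mathbf y)\,d\mathbf y .$$

Splitting the first integral at $\sum|y_j|=p^{2/3}$ gives $\omega_p\le\mathrm e^{Dp^{2/3}}a_p+D\mathrm e^{-cp^{4/3}}$. Hence $\omega_p$ and $a_p$ have the same exponential rate. ■

The next lemma gives a network access to unobserved random variables.

**Lemma 4.3.** *Let $\mathbb E_f\tau\le\alpha$ for all networks of order $p$. Let $U_t$ be i.i.d. random vectors independent of the errors, and let $F$ be bounded and measurable. Then $\mathbb E\tau\le\alpha$ also holds for the stationary solution of*

$$X_t=F(\mathbb X_{t-1},U_t,\dots,U_{t-p+1})+\varepsilon_t.\tag{4.2}$$

**Proof.** Van Nuland [14] shows that, for a continuous nonconstant $\psi$ with finite limits at $\pm\infty$, every continuous function vanishing at infinity is a uniform limit of networks (1.1) on all of $\mathbb R^p$. Thus every bounded measurable $f$ is an almost everywhere limit of uniformly bounded networks. By Lemma 4.1 b), $\mathbb E_f\tau\le\alpha$ for all such $f$.

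Partition $\mathbb R$ into intervals of length $\eta$. Let $u$ be a random function that is constant on each interval, with independent values distributed as $U_0$. Put

$$f_u(\mathbf x)=F(\mathbf x,u(x_1),\dots,u(x_p)).$$

Start (4.2), and (1.2) with $f=f_u$, at time $-T$ from independent standard normal values. Both satisfy Doeblin's condition with constants free of $u$ and $\eta$. On $[1,n]$ both are therefore within $D\rho^T$ of stationarity.

Reveal the values of $u$ only when they are needed. The two processes can then be coupled, with $U_t=u(X_{t-1})$, until two observations fall into the same interval. This has probability at most $(n+T+p)^2\eta$. Let $\eta\to0$ and then $T\to\infty$. ■

Our tests use the score $\chi(z)=1-\sqrt2\,\mathrm e^{-z^2/2}$. It satisfies $|\chi|\le1$ and

$$g(u):=\mathbb E\chi(\varepsilon_0+u)=1-\mathrm e^{-u^2/4}\ge\tfrac15\min(u^2,1).\tag{4.3}$$

**Lemma 4.4.** *Assume C.3 or A.1, and let $p=o(\sqrt n)$ and $\omega_p\to0$. Then $\liminf\beta_n(\alpha,p,\infty)\ge\min(1,\mathrm e\alpha)$.*

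**Proof.** Under A.1 put $q=1$. Fix $L\ge3$ and set

$$m=\lfloor n/L\rfloor,\qquad \ell=p+\lceil\log n\rceil,\qquad s_n=n^{3/4}\ell^{-1/2}.$$

Then $s_n/\sqrt n\to\infty$ and $\ell s_n=o(n)$. Let $A_n$ be the event that, for some $i$ and some $m\le k\le(L-1)m$,

$$\sum_{q<t\le k}\chi(X_t-f_i(\mathbb X_{t-1}))+\sum_{k<t\le n}\chi(X_t-f_{1-i}(\mathbb X_{t-1}))\le s_n.\tag{4.4}$$

By Chebyshev's inequality, $\bar\beta(1_{A_n})\ge1-2/L-o(1)$. We show that

$$\sup_f\mathbb P_f(A_n)\le\kappa_L+o(1),\qquad\kappa_L=\Big(1-\frac1{L-1}\Big)^{L-2}.\tag{4.5}$$

The lemma follows by using the test $\min\{1,\alpha/(\kappa_L+1/L)\}1_{A_n}$ and letting $L\to\infty$. All estimates below are uniform in $f$.

*Step 1: on $A_n$ the chain forgets its state at most times.* Put

$$Y_t^i=\min\Big\{1,\sum_{j=0}^{\ell-1}(f-f_i)^2(\mathbb X_{t+j})\Big\},\qquad y_i(\mathbf x)=\mathbb E_f(Y_0^i\mid\mathbb X_0=\mathbf x).$$

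By Doob's inequality, replacing the summands in (4.4) by their conditional means changes the left side by $O_P(\sqrt n)$, uniformly in $i,k$. By (4.3), on $A_n$ we get

$$\sum_{1\le t\le k}Y_t^i+\sum_{k<t\le n}Y_t^{1-i}=O_P(\ell s_n)=o_P(n).$$

The partial sums of $Y_t^i-y_i(\mathbb X_t)$ split into $\ell$ martingales according to $t$ modulo $\ell$. Their maximum modulus is thus $O_P(\sqrt{n\ell})$, and the bound $o_P(n)$ remains valid with $y_i(\mathbb X_t)$ in place of $Y^i_t$.

Consider the process started at $\mathbf x$ that uses $f$ while the running sum of $(f-f_i)^2$, including the current term, is at most one, and uses $f_i$ from then on. Over $\ell$ steps it differs from the $f$-process with probability at most $y_i(\mathbf x)$. Its Kullback–Leibler divergence from the $f_i$-process is at most $y_i(\mathbf x)/2$. Pinsker's inequality and Lemma 4.1 a), or independence under A.1, give

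$$\|Q_f^\ell(\mathbf x,\cdot)-\pi_{i,p}\|\le2\sqrt{y_i(\mathbf x)}+o(1).$$

Fix $0<\eta<1/4$ and let $S_i=\{\mathbf x:\|Q_f^\ell(\mathbf x,\cdot)-\pi_{i,p}\|\le\eta\}$. These sets are eventually disjoint because $\omega_p\to0$. On $A_n$, apart from $o_P(n)$ exceptional times, $\mathbb X_t\in S_i$ for $t\le k$ and $\mathbb X_t\in S_{1-i}$ for $t>k$.

The progressions $v,v+m,\dots,v+(L-1)m$, $1\le v\le m$, are disjoint, and each has points on both sides of $k$. The probability that $A_n$ occurs and a uniformly chosen progression meets an exceptional time is $o(1)$. By stationarity,

$$\mathbb P_f(A_n)\le\mathbb P_f(B)+o(1),$$

where $B$ is the event that $\mathbb X_0,\mathbb X_m,\dots,\mathbb X_{(L-1)m}$ all lie in $S_0\cup S_1$ and change sets exactly once.

*Step 2: the probability of one switch.* Let

$$\sigma_i=\mathbb P_f(\mathbb X_0\in S_i),\qquad T_{ij}=\pi_{i,p}Q_f^{m-\ell}(S_j),\qquad a=1-T_{00},\qquad b=1-T_{11}.$$

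For $\mathbf x\in S_i$ we have $|Q_f^m(\mathbf x,S_j)-T_{ij}|\le\eta$. Clearly $\sigma_0T_{01}\le\sigma_0a$, and stationarity gives $\sigma_0T_{01}\le\sigma_1b+\eta$. Since $\sigma_0+\sigma_1\le1$, it follows that $\sigma_0T_{01}\le ab/(a+b)+\eta$, with $0/0=0$. The same bound holds for $\sigma_1T_{10}$. By the Markov property,

$$\mathbb P_f(B)\le\frac{2ab}{a+b}\sum_{j=0}^{L-2}(1-a)^j(1-b)^{L-2-j}+DL^2\eta .$$

Suppose $ab>0$. The sum is the mean of $(L-1)(1-u)^{L-2}$ over $u$ between $a$ and $b$. This function is at most $\kappa_L/u$, and by convexity the mean of $1/u$ is at most $(a+b)/(2ab)$. Hence $\mathbb P_f(B)\le\kappa_L+DL^2\eta$, which also holds if $ab=0$. Letting $\eta\to0$ proves (4.5). ■

**Proof of Theorem 2.1.** Part a) follows from Theorem 2.2, which is proved below. The lower bound in b) is Lemma 4.4, and the lower bound in c) is attained by $\tau\equiv\alpha$. For the upper bounds, let $\tau$ have level $\alpha$ and put $b=\lfloor\sqrt n\rfloor$.

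Suppose that $I_t\in\{0,1\}$ and

$$Y_t=f_{I_t}(\mathbb Y_{t-1})+\varepsilon_t,\qquad t>-b,\tag{4.6}$$

where these errors are independent of $(I_t)$ and $\mathbb Y_{-b}$. Let $w_{i,k}$ be the probability that $I_t=i$ on $(-b,k]$ and $I_t=1-i$ on $(k,n]$. By Lemma 4.1 a),

$$\mathbb E\tau(Y_1,\dots,Y_n)\ge\sum_{i,k}w_{i,k}\,\mathbb E_{i,k}\tau-o(1).\tag{4.7}$$

In each case we construct a stationary process (4.2) whose law on $[1,n]$ is within $o(1)$ of that of such a $Y$. By Lemma 4.3 the left side of (4.7) is then at most $\alpha+o(1)$.

*Upper bound in b).* Choose $p'$ with $p-p'\to\infty$ and $n\omega_{p'}\to0$. Let $U_t$ be the command "set to $0$" or "set to $1$" with probability $1/n$ each, and empty otherwise. Let $I_t$ be the value set by the latest command up to time $t$.

If $U_t,\dots,U_{t-p+1}$ contain a command, let $F=f_{I_t}$. Otherwise let $F=f_1$ if $\pi_{1,p'}>\pi_{0,p'}$ at the last $p'$ observations, and $F=f_0$ if not.

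Let $R$ be the last command time not after $-b$. Let $Y$ agree with the stationary solution $X$ before $R$ and follow $f_{I_t}$ from $R$ on. Then $X=Y$ up to time $n$ unless the classification rule, applied to $Y$, errs at a time when it is used.

Condition on all commands. After each command the rule is first used $p$ steps later. Until the next command it only sees observations made at least $p-p'$ steps into the current regime. Their joint law is within $D\rho^{p-p'}$ of the stationary one, under which each use errs with probability at most $\omega_{p'}$. The expected number of commands in $[R,n]$ is bounded, and $\mathbb E|R|=O(n)$. So the probability of an error is $O(\rho^{p-p'}+n\omega_{p'})=o(1)$.

Here $w_{i,k}=(2n)^{-1}(1-1/n)^{n+b-2}$, and (4.7) gives $\bar\beta(\tau)\le\mathrm e\alpha+o(1)$.

*Upper bound in c).* The envelope decreases in $p$, so we may assume $p\le n$. Let $m$ be the largest power of two with $4m\le p$. Fix $L\ge2$, on which constants may now depend. Let $U_t$ have the following independent components:

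- a command, which is "add $1$" with probability $L/n$, "reset to a uniformly chosen value" with probability $1/(Ln)$, and empty otherwise;
- a variable $V_t$ that is uniform on $[0,1]$;
- symmetric signs $r_{t,1},\dots,r_{t,m}$.

The commands drive a stationary counter $J_t\in\{0,\dots,2L-1\}$, with addition modulo $2L$. Its marginal law is uniform. Put $I_t=1\{J_t\ge L\}$. The function $F$ will repeatedly write the counter into the observations and read it back.

*Step 1: start times.* Call $a$ a start time if $V_{a-m}$ is the largest value in some block of $m$ consecutive $V$'s. This depends only on $V_u$, $a-2m<u<a$, and any $m$ consecutive integers contain a start time.

The number $N_t$ of start times in $[t-m,t-1]$ satisfies $\mathbb E\,\mathrm e^{N_t}\le D$. Indeed, a block maximum $V_s$ is maximal on $[s,s+m/2)$ or on $(s-m/2,s]$. For $s\in[v,v+m/4)$ the first case implies $V_s=\max_{s\le u<v+m/2}V_u$. These record events are independent, with probabilities at most $4/m$. The second case is symmetric. Thus $N_t$ is bounded by a sum of eight variables, each a sum of independent indicators with total mean at most one, and Hölder's inequality applies.

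Call a start time $a$ usable if $N_{a+1}\le m^{1/4}$. Any $m$ consecutive integers contain at most $m^{1/4}$ usable start times.

*Step 2: messages.* A message with usable start time $a$ and content $z\in\{0,\dots,2L-1\}$ is written in stages $j=1,\dots,j^*$, where $j^*=\lfloor(\log_2m)/8\rfloor$. The stages are consecutive intervals of lengths $m_j=2^{-j}m$, beginning at $a+1$. For $1\le j\le j^*+1$ put

$$W_j=\sum_{u\text{ in stages before }j}r_{u,u-a}X_u,\qquad \Delta_j=W_j-z\sqrt m,$$

$$c_j=\sqrt m\Big(\frac12-\frac1{j+1}\Big),\qquad x_j=\operatorname{sgn}(\Delta_j)\,(|\Delta_j|-c_j)_+ .$$

At times $t$ in stage $j$ the amplitude of the message is $\gamma_{a,t}=-x_j/m_j$. If this exceeds $m^{-1/4}$ in modulus, the message is abandoned and has amplitude zero in this and all later stages. Outside the stages, and for unusable start times, the amplitude is zero. A message is read by rounding $W_{j^*+1}/\sqrt m$ to the nearest integer modulo $2L$.

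At time $t$, the function $F$ reads the message of the last start time $a^*\le t-m-1$. It applies the subsequent commands to the result and obtains values $\hat J_u$, $a^*\le u\le t$. It then returns

$$F=f_{1\{\hat J_t\ge L\}}(\mathbb X_{t-1})+\sum_a\gamma_{a,t}\,r_{t,t-a},\tag{4.8}$$

where the sum is over start times $a\in[t-m,t-1]$ and $\gamma_{a,t}$ is computed with content $\hat J_a$. This uses at most the last $4m$ values of $X$ and $U$. Moreover $\sum_a|\gamma_{a,t}|\le1$, so $F$ is of the form required in (4.2).

*Step 3: the messages are read correctly.* Let $\mathcal G$ be generated by all commands and all $V_t$. Let $R$ be the last reset time not after $-b-m$, so that $\mathbb E|R|=O(n)$. Let $\tilde X$ agree with the stationary solution $X$ up to time $R$. Afterwards let it follow the same recursion, with $\hat J_u$ replaced by $J_u$ whenever $u\ge R$.

Consider a message of $\tilde X$ with usable start time $a\ge R$. If it has not been abandoned by stage $j$, then

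$$\Delta_{j+1}=\Delta_j-x_j+\xi_j,\qquad \xi_j=\sum_{u\text{ in stage }j}(r_{u,u-a}\tilde X_u-\gamma_{a,u}).$$

Given $\mathcal G$ and the past, each summand is symmetric and bounded in modulus by $D+|\varepsilon_u|$. Hence $\mathbb P(|\xi_j|>x\mid\mathcal G)\le2\exp(-cx^2/m_j)$. We have $|\Delta_j-x_j|\le c_j$ and $c_{j+1}-c_j\ge\sqrt m\,(j+2)^{-2}$. Therefore, for $y\ge0$,

$$\mathbb P\big(\text{not abandoned by stage }j,\ |x_{j+1}|>y\sqrt m\ \big|\ \mathcal G\big)\le2\exp\{-c\,2^j(y+(j+2)^{-2})^2\}.\tag{4.9}$$

Since $|x_1|\le2L\sqrt m$ and $16^j\exp\{-c2^j(j+2)^{-4}\}$ is bounded, integration gives

$$\mathbb E(\gamma_{a,t}^4\mid\mathcal G)\le D/m^2.\tag{4.10}$$

Abandonment requires $|x_j|>m^{5/8}$ for some $j\le j^*$. A message that is not abandoned is read correctly if $x_{j^*+1}=0$. By (4.9) with $y=m^{1/8}$ and with $y=0$, a usable message is therefore misread with probability $o(n^{-2})$. By Step 1, a given time is an unusable start time with probability $o(n^{-2})$, independently of $R$.

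So, with probability $1-o(1)$, all start times in $[R,n]$ are usable and their messages are read correctly. On this event $X_t=\tilde X_t$ for $t\le n$, by induction. If $a^*\ge R$, the reading is correct. If $a^*<R$, the reset at time $R$ is among the commands applied. In both cases the computed values $\hat J_u$ with $u\ge R$ equal $J_u$.

*Step 4: the messages are invisible.* Let $\zeta$ be symmetric with $|\zeta|\le1$, and let $\zeta'$ be an independent copy. The $\chi^2$-divergence of the law of $\zeta+\varepsilon_0$ from $N(0,1)$ is

$$\mathbb E\cosh(\zeta\zeta')-1\le(\mathbb E\zeta^2)^2,$$

and it bounds the Kullback–Leibler divergence. Apply this to the sum in (4.8) for $\tilde X$, conditionally on $\mathcal G$, the past observations and the past signs. By convexity, dropping the past signs from the conditioning does not increase the expected divergence.

Let $Y$ agree with $\tilde X$ up to time $-b$ and follow (4.6) afterwards. All messages active after $-b$ start at or after $R$. By the chain rule and (4.10), the expected conditional divergence of $\tilde X$ from $Y$ on $(-b,n]$ is at most

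$$\sum_{-b<t\le n}\mathbb E\Big(\sum_a\gamma_{a,t}^2\Big)^2\le\frac D{m^2}\sum_{-b<t\le n}\mathbb EN_t^2=O(n/m^2)\to0 .$$

Pinsker's inequality and Step 3 show that the laws of $X$ and $Y$ on $[1,n]$ are within $o(1)$.

*Step 5: exactly one switch.* Let $\delta n\le k\le(1-\delta)n$. The pattern defining $w_{i,k}$ occurs if all of the following hold:

- there is an addition at time $k+1$ and no reset in $(-b,n]$;
- each of $(-b,k]$ and $(k+1,n]$ contains fewer than $L$ additions;
- $J_k=(i+1)L-1$.

The two numbers of additions are binomial with means at most $L(1-\delta/2)$ for large $n$. Given the first two conditions, the third has probability $1/(2L)$. Chebyshev's inequality yields $w_{i,k}\ge(2n)^{-1}(1-10/(L\delta^2))$. For $L>10/\delta^2$, (4.7) gives

$$\Big(1-\frac{10}{L\delta^2}\Big)(\bar\beta(\tau)-2\delta)\le\alpha+o(1).$$

Let $n\to\infty$, then $L\to\infty$, then $\delta\to0$. ■

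**Proof of Theorem 2.2.** The test checks the fit on those windows that are plausible under both regimes. Put $\ell=2\lceil\log^2n\rceil$ and $m=\lfloor n/\log n\rfloor$.

Consider ordered pairs $(h_0,h_1)$ of networks of order $p$ and width $\ell$ with all parameters in $n^{-3}\mathbb Z\cap[-n,n]$. For large $n$ there are at most $\exp(\ell^3)$ pairs. Let $\pi_0,\pi_1$ be the invariant densities of a pair, and put

$$\mu=\min(\pi_0,\pi_1)\,1\{|h_0-h_1|\ge1/\ell\},\qquad N=m\int\mu .$$

Call the pair admissible if $N\ge\ell^{36}$ and $\sup_{\mathbf x}\|Q_{h_i}^\ell(\mathbf x,\cdot)-\pi_i\|\le1/n$ for $i=0,1$.

Let $T_0=\{p+1,\dots,p+m\}$ and $T_1=\{n-m+1,\dots,n\}$. For given $i$ define the weights $w_j=Q_{h_i}^j(\mu/\pi_i)$, which take values in $[0,1]$. Say that $T_i$ fits $h_i$ if, for all $0\le j\le\ell$,

$$\sum_{t\in T_i}w_j(\mathbb X_{t-1})\le\ell^2N,\qquad\sum_{t\in T_i}w_j(\mathbb X_{t-1})\,\chi(X_t-h_i(\mathbb X_{t-1}))\le N^{2/3}.\tag{4.11}$$

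The test $\tau_n$ rejects if both segments fit for some admissible pair.

*Part a).* Fix $f$, an initial law, an admissible pair and $i$. Put

$$G=g(f-h_i),\qquad v_j=Q_{h_i}^j(w_0G)\le w_j,\qquad\Sigma_j=\sum_{t\in T_i}v_j(\mathbb X_{t-1}).$$

We use two martingale bounds. First, Freedman's inequality [5] states that a martingale with increments bounded by $2$ exceeds $x$, while its predictable variation is at most $V$, with probability at most $\exp\{-x^2/(2V+4x/3)\}$. Take $x=N^{2/3}$ and $V=\ell^2N$. Outside an event of probability $\exp(-\ell^9)$, (4.11) then implies

$$\sum_{t\in T_i}(w_jG)(\mathbb X_{t-1})\le2N^{2/3}.\tag{4.12}$$

Second, for adapted $Z_t\in[0,1]$ with conditional means $\bar Z_t$, the variable $\exp\sum_t\{(1-\mathrm e^{-\lambda})\bar Z_t-\lambda Z_t\}$ has mean at most one. Take $\lambda=1/\ell$ and $Z_t=v_j(\mathbb X_t)$. Outside an event of probability $\exp(-\ell^9)$,

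$$\sum_{t\in T_i}Q_fv_j(\mathbb X_{t-1})\le(1+1/\ell)(\Sigma_j+1+\ell^{10}).\tag{4.13}$$

Next we compare the two kernels. For all $z,u$,

$$(\varphi(z)-\varphi(z-u))_+\le(1+|z|)\min(|u|,1)\,\varphi(z).$$

Splitting at $|z|=\ell-1$ and using (4.3) and $v_j\le w_j\le1$, we obtain the pointwise bound

$$v_{j+1}\le Q_fv_j+\ell\sqrt{5G}\,w_{j+1}+1/n .$$

Suppose that (4.11)–(4.13) hold for all $j$. Summing over $T_i$ and applying the Cauchy–Schwarz inequality gives, for large $n$,

$$\Sigma_{j+1}\le(1+1/\ell)\Sigma_j+5\ell^2N^{5/6},\qquad\Sigma_0\le2N^{2/3}.$$

Hence $\Sigma_\ell\le15\ell^3N^{5/6}$. By admissibility $v_\ell\ge\int G\mu-1/n$ everywhere, so

$$m\int g(f-h_i)\,\mu\le16\,\ell^3N^{5/6}.\tag{4.14}$$

Wherever $\mu>0$, however, $g(f-h_0)+g(f-h_1)\ge1/(20\ell^2)$. The left sides of (4.14) for $i=0,1$ thus add up to at least $N/(20\ell^2)\ge\ell^4N^{5/6}/20$. For large $n$, (4.14) cannot hold for both $i$. Summing the exceptional probabilities over $i$, $j$ and all pairs yields

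$$\mathbb E\tau_n\le4(\ell+1)\exp(\ell^3-\ell^9)\to0 .$$

*Part b).* By symmetry, let the change be from $f_0$ to $f_1$. Round the parameters of $f_i$ to the grid. The resulting networks $h_i$ depend on $q$ lags, are uniformly bounded, and satisfy

$$|h_i-f_i|(\mathbf x)\le Dn^{-3}\Big(1+\sum_{j\le q}|x_j|\Big).$$

By Lemma 4.1 they meet the mixing requirement, and the stationary laws of $n$ observations under $h_i$ and $f_i$ are within $O(n^{-2})$. By Lemma 4.2, $\int\mu\ge c\omega_p-O(n^{-2})\ge n^{\eta-1}$ for some $\eta>0$. So the pair is admissible.

Under $\mathbb P_{h_i}$ the first sum in (4.11) has mean $N$. The second has mean zero and variance at most $N$. Thus $T_i$ fits with probability at least $1-(\ell+1)(\ell^{-2}+N^{-1/3})\to1$. Under $\mathbb P_{0,k}$, the law of the observations entering (4.11) is within $o(1)$ of their law under $\mathbb P_{h_i}$, uniformly in the stated range of $k$. ■

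**Proof of Theorem 3.1.** In a) we have $\omega_p=2\Phi(-d_n\sqrt p/2)\ge n^{\eta-1}$ for some $\eta>0$ and large $n$. Both regimes are i.i.d., and $|f_0-f_1|\ge1$. The proof of Theorem 2.2 b) therefore applies after rounding $d_n$.

The lower bound in b) is Lemma 4.4. For the upper bound write $d=d_n$, $s=\log\log n$ and $h=\lfloor p/2\rfloor+1$. Partition $\mathbb R$ into $Kn$ intervals, called cells, of equal standard normal probability. For a union $A\subset[-s,s]$ of $K$ distinct cells put

$$f_A(\mathbf x)=d\,\Big[1\Big\{\sum_{j=1}^px_j>\frac{pd}2+\sqrt d\Big\}+\sum_{j=1}^h1_A(x_j)-\sum_{j=1}^{p+1-h}1_{A+d}(x_j)\Big].\tag{4.15}$$

This is a linear combination of $2K(p+1)+1$ indicators of half-spaces. It is thus a bounded almost everywhere limit of networks of that width. By Lemma 4.1 b), every level $\alpha$ test satisfies $\mathbb E_{f_A}\tau\le\alpha$.

Let $X$ have law $\mathbb P_{f_A}$, and let $B_t$ be the first indicator in (4.15) evaluated at $\mathbb X_{t-1}$. All estimates below are uniform in $A$.

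*Step 1: the initial state.* The Lebesgue measure of $A$ tends to zero. So, with probability $1-o(1)$, we have $X_t\notin A\cup(A+d)$ and $|\varepsilon_t|\le s$ for $-3p<t\le0$. Then $X_t=dB_t+\varepsilon_t$ for $-2p<t\le1$.

Since $s=o(\sqrt d)$, for $-p<t\le1$ we have $B_t=1$ exactly when $B_{t-1}+\dots+B_{t-p}\ge h$. This sum cannot decrease at the next step if $B_t=1$, and cannot increase if $B_t=0$. Hence $B_t$ is constant on $(-p,1]$. The variable $B=B_{1-p}$ is independent of $\varepsilon_t$, $t>-p$.

*Step 2: the switching process.* Put $I_t=B$ on $(-p,1]$. For $t\ge1$ let $I_{t+1}\ne I_t$ exactly when $\varepsilon_t\in A$. Among the errors at times in $(-p,n]$, each of the following events has probability $o(1)$:

- a sum of $p$ consecutive errors has modulus at least $pd/2-\sqrt d$;
- an error lies in $(A+d)\cup(A-d)$;
- two errors at most $2p$ steps apart lie in $A$;
- an error of modulus above $s$ occurs within $p$ steps of an error in $A$.

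The first uses $\liminf pd^2/\log n>8$. The second uses $\mathbb P(\varepsilon_0\in A\pm d)\le n^{-1}\mathrm e^{sd-d^2/2}$. The last two use $\mathbb P(\varepsilon_0\in A)=1/n$.

On the event of Step 1 and outside these four events, $X_t=dI_t+\varepsilon_t$ for $1\le t\le n$, by induction. If none of the last $p$ errors lies in $A$, both sums in (4.15) vanish and $B_t=I_t$. Otherwise let $\varepsilon_{t-j}\in A$ with $1\le j\le p$. If $I_{t-j}=0$, then $B_t=1\{j>h\}$ and the first sum is $1\{j\le h\}$, so $f_A=d$. If $I_{t-j}=1$, then $B_t$ and the second sum both equal $1\{j\le p+1-h\}$, so $f_A=0$.

In particular $B_{n+1}=I_{n+1}$ with probability $1-o(1)$. By stationarity $B_{n+1}$ has the same law as $B$, whereas

$$\mathbb P(I_{n+1}=1)-\tfrac12=(1-2/n)^n\big(\mathbb P(B=1)-\tfrac12\big).$$

It follows that $\mathbb P(B=1)\to1/2$.

*Step 3: averaging over $A$.* Draw the $K$ cells independently and uniformly. With probability $1-o(1)$ they are distinct and lie in $[-s,s]$. Let $W$ be the fraction of cells containing none of $\varepsilon_1,\dots,\varepsilon_n$, and let $E_k$ be the event that $\varepsilon_k$ is alone in its cell. Then $\mathbb P(E_k)\to\mathrm e^{-1/K}$, and $W\to\mathrm e^{-1/K}$ in probability.

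Given the errors, $A$ contains $\varepsilon_k$ and no other error with probability at least $n^{-1}W^{K-1}1_{E_k}$. In that case $I$ has a single switch, directly after time $k$. Therefore

$$\alpha\ge\frac1{2n}\sum_{i,k}\mathbb E_{i,k}\big[\tau\,W^{K-1}1_{E_k}\big]-o(1)\ge\mathrm e^{-(K-1)/K}\big(\bar\beta(\tau)-1+\mathrm e^{-1/K}\big)-o(1).$$

Solving for $\bar\beta(\tau)$ gives the upper bound. ■
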